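# A ridle with selected mandatory covariates is minimax over the ℓ₁ ball within a factor log log p for every design

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The ridle places a ridge penalty on mandatory covariates and a lasso penalty on optional ones. It was introduced to cope with correlated predictors. We ask how close such an estimator can come to the best possible prediction when the correlations are arbitrary.

**Methods:** We consider a fixed design with p columns, Gaussian noise of known variance, and coefficients in an ℓ₁ ball of known radius. The benchmark is the minimax prediction risk of the design at hand. A polynomial-time rule, which does not use the response, declares each variable mandatory, optional or discarded. The ridle is then fitted with its lasso part written as a constraint.

**Results:** For every design, the maximum risk of this estimator is O(log log p) times the minimax risk. The earlier guarantees for efficient estimators that we know of lose a power of log p. The factor log log p is sharp in the worst case among least squares estimators with a fixed convex penalty that ignores the signs of the coefficients. When the minimax risk is at least σ² log p, the ordinary constrained lasso already attains this factor.

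**Conclusions:** In this model, the worst-case price of the best sign-invariant convex penalty has exact order log log p, and a ridle attains it.

## Background

Predictors in genomic regression are often strongly correlated. Zhai, Hsu and Daye [1] proposed the ridle, a hybrid of ridge regression and the lasso [2]. They gave fixed-dimension asymptotics and simulations suggesting that exempting some covariates from selection helps under such correlation. This raises a broader question. Suppose the analyst may choose which covariates to exempt. Can the hybrid then predict nearly as well as any method, whatever the design?

Most high-dimensional theory does not address this question. Classical minimax lower bounds over ℓ₁ balls impose conditions on the design [3]. Sharper lasso bounds exist for correlated designs [4, 5], but they are not matched with the minimax risk of every design. Least squares over a convex set can be far from minimax [6]. Local metric entropy determines the minimax risk up to constants [7], but the associated estimator searches over packings that can be exponentially large.

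The closest work is that of Zhang [8]. His projected nearest neighbor estimator leaves a subspace unpenalized and fits a constrained lasso on its complement. For every design, some such estimator is within a factor O(√(log p)) of minimax, and a semidefinite relaxation gives a polynomial-time version with a logarithmic loss. He has since sharpened the worst-case analysis of this family and constructed a design on which every fixed projection incurs a loss [9]. Neykov [10] gives fast near-optimal estimators for balls of symmetric norms, with regression results for well-conditioned random designs.

This article reduces the loss to O(log log p) for every design and shows that no sign-invariant convex penalty does better in the worst case. The main tool is an inequality bounding the local Gaussian width of a polytope by its minimax risk.

The "Methods" section defines the estimator and states the theorems. The "Results" section analyzes two designs that establish the lower bounds. The "Discussion" section credits the ideas used and lists the limitations. The upper bounds are proved in the Appendix.

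## Methods

### The ridle with selected mandatory covariates

Let
$$y=X\beta+\sigma g,\qquad g\sim N(0,I_n),\qquad \|\beta\|_1\le 1,$$
where $X=(x_1,\dots,x_p)$ is any real $n\times p$ matrix and $\sigma>0$ is known. Any other known radius can be absorbed into $X$. The columns need not be standardized.

The mean $\theta=X\beta$ ranges over $K_X=\operatorname{conv}\{\pm x_1,\dots,\pm x_p\}$. For a compact convex set $K$ of possible means, write
$$\mathcal R(\hat\theta)=\sup_{\theta\in K}E\|\hat\theta-\theta\|^2,\qquad R^*=\inf_{\hat\theta}\mathcal R(\hat\theta),$$
where the infimum is over all estimators. Unless stated otherwise, $K=K_X$. The letters $C$ and $c$ denote positive universal constants.

For disjoint index sets $\mathcal M$ (mandatory) and $\mathcal O$ (optional), the ridle in constrained form is
$$\hat\beta\in\arg\min\Big\{\|y-X\beta\|^2+\lambda_2\|\beta_{\mathcal M}\|^2:\ \|\beta_{\mathcal O}\|_1\le1,\ \ \beta_j=0\text{ for }j\notin\mathcal M\cup\mathcal O\Big\}.\tag{1}$$

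Call a set $\mathcal M$ of linearly independent columns *stable* if exchanging one of them for any other column multiplies the volume $\det(X_{\mathcal M}^TX_{\mathcal M})^{1/2}$ by at most 2. A set of maximal volume is stable.

**Selection rule.** If $\max_j\|x_j\|\le\sigma$, take $\mathcal M=\mathcal O=\varnothing$. Otherwise carry out the following steps for $k=1,2,\dots$.

1. Choose a stable set $\mathcal M$ of size $\min(k,\operatorname{rank}X)$. Let $P$ project onto the orthogonal complement of its span.
2. Choose an inclusion-maximal set $\mathcal O$ such that the vectors $Px_j$, $j\in\mathcal O$, together with $0$, are pairwise more than $\sigma\sqrt k$ apart.
3. Stop if $|\mathcal O|\le k^k$.

Thus one representative is kept from each group of variables that are close after adjustment for the mandatory covariates.

### The selection rule in two special cases

**Rank-one design.** If some column is longer than $\sigma$, the rule stops at $k=1$ with no optional variables. The estimator is a ridge regression on one column.

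**Orthogonal design.** Suppose that all columns have length $b>\sigma$. At stage $k$, all nonmandatory variables are optional if $b>\sigma\sqrt k$, and all are discarded otherwise.

### Theoretical properties

Put
$$\ell(t,q)=\log\big(2+\min\{t,\log 2q\}\big).$$

#### Near-minimaxity for every design

**Theorem 1.** *For every $X$, every $\sigma>0$ and every $\lambda_2\in[0,\sigma^2]$, the ridle (1) with the selected sets satisfies*
$$\mathcal R(X\hat\beta)\le C\,R^*\,\ell(R^*/\sigma^2,\,p).$$
*In particular, $\mathcal R(X\hat\beta)\le CR^*\log\log p$ for $p\ge3$.*

**Theorem 2.** *Let $K$ be any polytope with at most $q$ vertices, and let $\hat\theta$ be the least squares estimator over $K$. Then*
$$\mathcal R(\hat\theta)\le C\Big(R^*\,\ell(R^*/\sigma^2,\,q)+\sigma\sqrt{R^*\log 2q}\Big).$$

**Remark 1.** Theorem 2 covers the constrained lasso, with $q=2p$. It also covers convex aggregation, since $K$ need not be symmetric.

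**Remark 2.** If $R^*\ge\sigma^2\log p$, the constrained lasso itself is within a factor $C\log\log p$ of minimax. The selection rule matters for smaller $R^*$, where it removes the second term of Theorem 2. Example 1 shows that the lasso can actually incur this term.

#### Sharpness of the factor log log p

Call $G$ a *sign-invariant convex penalty* if it is a lower semicontinuous convex function with values in $[0,\infty]$, satisfies $G(0)=0$, and is unchanged when any one coefficient changes sign. It may depend on $X$ and $\sigma$, but not on $y$.

**Theorem 3.** *Let $\sigma=1$. For every sufficiently large $p$ there is a design of full column rank, with at most $p$ columns, with the following property. For every sign-invariant convex penalty $G$, the minimizer $\hat\beta_G$ of $\|y-X\beta\|^2+G(\beta)$ satisfies*
$$\mathcal R(X\hat\beta_G)\ge c\,R^*\log\log p .$$

**Remark 3.** This class contains the ridle of [1] for all index sets and tuning parameters. It also contains estimator (1), weighted lassos, the elastic net, group lassos and sorted-ℓ₁ penalties. Theorems 1 and 3 therefore give
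$$\sup_X\ \inf_G\ \frac{\mathcal R(X\hat\beta_G)}{R^*}\asymp\log\log p,$$
where the supremum is over nonzero designs with at most $p$ columns.

### Efficient algorithm

The rule stops no later than the first $k$ with $k^k\ge p$. It therefore selects $O(\log p/\log\log p)$ mandatory covariates.

To find a stable set of size $k$, first add columns greedily, each time taking the one farthest from the current span. The resulting volume is at least $1/k!$ times the maximum [11]. Then make exchanges that more than double the volume, as in rank-revealing factorizations [12]. At most $\log_2k!$ such exchanges are possible.

Step 2 needs one pass through the columns. The whole selection thus takes polynomially many arithmetic operations in $n$ and $p$. What remains is the single convex quadratic program (1).

## Results

In this section $\sigma=1$. We use Gaussian concentration [13]: if $f$ is $\rho$-Lipschitz, then $\operatorname{Var}f(g)\le\rho^2$, and $f(g)$ deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/(2\rho^2)}$.

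### Example 1 (Effect of many short columns)

This example uses the same competition between one long direction and many short ones as the least squares counterexamples in [6, 8]. Take orthonormal vectors $e_0,\dots,e_{p-1}$. Let $x_0=be_0$ with $b=(\log p)^{1/4}$, and let $x_j=e_j$ for $j\ge1$. Estimating coordinate 0 by $y_0$ and all others by zero shows that $R^*\le2$.

Let the true mean be $x_0$, and put $\Xi=\max_{j\ge1}|g_j|$. The constrained lasso minimizes $\|X\beta-x_0\|^2-2\langle g,X\beta\rangle$. The best signed short column gives the value $b^2+1-2\Xi$. Every feasible $\beta$ with $\beta_0\ge1/2$ gives at least $-2b|g_0|-\Xi$.

Since $\Xi/b^2\to\sqrt2$ in probability, we have $\hat\beta_0<1/2$ with probability tending to one. The lasso therefore has risk at least $c\sqrt{\log p}$. For large $p$, the selection rule instead makes $x_0$ mandatory and discards the other columns.

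### Example 2 (Effect of nested correlation): proof of Theorem 3

**The design.** Fix $c_1\in(0,1]$ such that the expected maximum of $N\ge2$ independent standard normal variables is at least $c_1\sqrt{\log_2N}$. For a large integer $J$, put
$$s=4^J,\qquad b^2=c_1Js/32,\qquad d_j=s\,2^{-j/2}.$$

Take $s$ disjoint rooted trees of depth $J$, in which each node at level $j-1$ has $2^{2^j}$ children. Assign a vector $e_v$ to every nonroot node $v$ and a further vector $f_u$ to every leaf $u$, all of them orthonormal. Let $u_j$ be the ancestor of $u$ at level $j$, with $u_J=u$. Each leaf contributes two columns:
$$x_u^\pm=bf_u\pm a_u,\qquad a_u=\sum_{j=1}^Jd_je_{u_j}.$$

These columns are linearly independent, and their number $p_J$ satisfies $\log p_J\le2^{J+2}$. Hence
$$\|a_u\|\le s,\qquad b\le d_J\le s,\qquad b\sqrt{\log p_J}\le2s.\tag{2}$$

**The minimax risk is at most $42s$.** Soft thresholding of a $N(\mu,1)$ observation at level $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(\mu^2,1+\lambda^2)$ [14].

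Threshold the coordinates $f_u$ at $\lambda^2=2\log p_J$. Their means have ℓ₁ norm at most $b$. By (2), they contribute at most $1+b\sqrt{1+2\log p_J}\le5s$.

Threshold the coordinates $e_v$ at level $j$ at $\lambda^2=2^{j+3}$. There are at most $s\,2^{2^{j+1}}$ of them, so the terms $e^{-\lambda^2/2}$ sum to at most $s$ over all levels.

Let $\mu_v$ be the sum of $|\beta_u^+|+|\beta_u^-|$ over the leaves $u$ descending from or equal to $v$, and put $q_v=s\mu_v2^{-j}$. The mean of coordinate $e_v$ is at most $d_j\mu_v$ in absolute value. The remaining contribution is therefore at most
$$9\sum_v\min(d_j^2\mu_v^2,\,2^j)=9s\sum_{v:\,\mu_v>0}\mu_v\min(q_v,1/q_v).$$
Along a path from a root to a leaf, $q_v$ decreases by a factor of at least 2 at each step. So $\min(q_v,1/q_v)$ sums to at most 4 along the path. Since $\|\beta\|_1\le1$, the display is at most $36s$. Altogether $R^*\le42s$.

**Every sign-invariant convex penalty has risk above $b^2/64$.** Suppose instead that $\mathcal R(X\hat\beta_G)\le b^2/64$. Both $0$ and $bf_u$ lie in $K_X$. For one common noise vector $g$, let $\beta^0$ be the solution at $y=g$, and let $\beta^u$ be the solution at $y=bf_u+g$. We claim that, for large $J$, some $g$ satisfies both of the following.

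- **(a)** $\|X\beta^0\|\le b/4$, and $\|X\beta^u-bf_u\|\le b/4$ for every leaf $u$.
- **(b)** Every tree has a leaf $u$ with $\langle g,a_u-bf_u\rangle\ge8b^2$.

The fitted vector of a convex penalized least squares problem is 1-Lipschitz in $y$. Each norm in (a) has mean at most $b/8$. Thus (a) fails with probability at most $p_Je^{-b^2/128}$, which tends to zero.

For (b), descend each tree by always moving to the child with the largest $\langle g,e_v\rangle$. At the resulting leaf, $\langle g,a_u\rangle$ has the law of $\sum_jd_jT_j$, where the $T_j$ are independent maxima of $2^{2^j}$ standard normal variables. This sum has mean at least $c_1Js$ and is an $s$-Lipschitz function of those variables. It exceeds $c_1Js/2$ in all the trees with probability at least $1-4^Je^{-c_1^2J^2/8}$.

Also, $\max_ub\langle g,f_u\rangle\le2b\sqrt{\log p_J}\le4s$ with probability tending to one. Since $8b^2=c_1Js/4$, the claim follows.

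Fix such a $g$, and define the concave function $V(\beta)=\langle g,X\beta\rangle-G(\beta)/2$. At $y=\theta+g$ the estimator maximizes $V(\beta)-\frac12\|X\beta-\theta\|^2$. Comparing $\beta^u$ with $\beta^0$ at $\theta=bf_u$ gives
$$V(\beta^u)\ge V(\beta^0)-\tfrac12(5b/4)^2\ge V(\beta^0)-b^2.$$

Let $\alpha^\pm$ be the coefficients of $x_u^\pm$ in $\beta^u$. Reading (a) in the coordinates $f_u$ and $e_u$, and using $d_J\ge b$, gives
$$|\alpha^++\alpha^--1|\le\tfrac14,\qquad|\alpha^+-\alpha^-|\le\tfrac14.$$
Hence $\alpha^-\in[1/4,3/4]$.

Let $\tilde\beta^u$ be obtained by changing the sign of $\alpha^-$. The penalty is unchanged, and the fitted vector changes by $2\alpha^-(a_u-bf_u)$. For each leaf supplied by (b), we obtain
$$V(\tilde\beta^u)\ge V(\beta^u)+4b^2\ge V(\beta^0)+3b^2.$$

Let $\tilde\beta$ be the average of these $s$ vectors, one from each tree. By concavity, $V(\tilde\beta)\ge V(\beta^0)+3b^2$. The changes made in different trees are orthogonal, so for large $J$,
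$$\|X\tilde\beta\|\le\tfrac54b+\tfrac32\sqrt{2s}\le2b.$$
Thus $V(\tilde\beta)-\frac12\|X\tilde\beta\|^2>V(\beta^0)$, which contradicts the optimality of $\beta^0$.

We conclude that $\mathcal R(X\hat\beta_G)/R^*\ge b^2/(64\cdot42s)=cJ$. Given $p$, take the largest $J$ with $p_J\le p$. Then $\log p\le2^{J+3}$, and Theorem 3 follows. ∎

## Discussion

The upper bounds rest on Proposition 1 in the Appendix. Its proof rounds each point of the polytope to a specially constructed net and follows the rounding error of averages of $t$ columns as $t$ doubles. In units of $\sigma^2$, each doubling costs $O(R^*)$. Direct counting handles $t\le R^*/\log p$. Random sampling takes over at $t\asymp R^*$, once $O(R^*)$ columns have been projected out. Only $O(\log\log p)$ doublings lie between these two values.

Several ingredients have antecedents.

- Milman and Szarek [15] bounded the mean width of a polytope intersected with a ball, using its number of vertices and a global covering number, with polylogarithmic losses. This is the closest geometric result that we know.
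- Lemma 1 is the standard Fano argument, as in [7]. Lemma 5 is a version of Zhang's maximum-volume argument [8].
- Adding two separated sets, as in Lemma 2, is familiar from Ruzsa's covering lemma and from [16].
- The doubling step resembles the Hyers–Ulam argument for approximately convex functions [17]. The sampling step is Maurey's [18].
- The trees in Example 2 are related to the critical tree operators of Lifshits [19].
- Lower bounds for coordinate-separable penalties under exact sparsity appear in [20].

The results concern maximum prediction risk with Gaussian noise, known variance and known radius. They do not address support recovery. Theorem 3 does not cover nonconvex penalties, tuning that depends on the response, or penalties applied to transformed columns. We do not know whether some polynomial-time estimator is within a constant factor of minimax for every design.

## Conclusions

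For Gaussian regression over a known ℓ₁ ball with known noise level, the design alone determines a choice of mandatory and optional variables that brings the ridle within a factor $O(\log\log p)$ of the minimax prediction risk. No assumption on correlations is needed. In the worst case, no fixed sign-invariant convex penalty improves the order of this factor.

## Appendix: proofs of Theorems 1 and 2

By rescaling, take $\sigma=1$. Let $B$ be the Euclidean unit ball, and let $w(A)=E\sup_{a\in A}\langle g,a\rangle$. For a finite set $A\subset\rho B$ we have the standard bound [13]
$$w(A)\le\rho\sqrt{2\log|A|}.\tag{3}$$

A set is *$r$-separated* if its points are pairwise more than $r$ apart. Let $N(A,r)$ be the largest size of an $r$-separated subset of $A$.

For $m\ge1$, call a bounded set $K$ *$m$-regular* if, for every $r\ge\sqrt m$, each $r$-separated subset of $K$ with diameter at most $4r$ has at most $e^m$ points. This property passes to subsets and to larger values of $m$.

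A maximal $2r$-separated subset of $A\subset K$ splits $A$ into pieces of diameter at most $4r$. Iterating, for $m$-regular $K$,
$$N(A,r)\le e^{im}N(A,2^ir)\qquad(A\subset K,\ r\ge\sqrt m,\ i=0,1,\dots).\tag{4}$$

### From minimax risk to regularity

**Lemma 1.** *A compact convex set $K$ satisfies $R^*\ge c\min\{1,\operatorname{diam}(K)^2\}$ and is $(128R^*+2)$-regular.*

*Proof.* Take two points of $K$ at distance $\delta=\min\{2,\operatorname{diam}K\}$. Any test between them has average error at least $\Phi(-1)$. Hence $R^*\ge\Phi(-1)\delta^2/4$.

Next take an $r$-separated set of $N\ge2$ points with diameter at most $4r$, where $r^2\ge128R^*+2$. Put $\eta=\sqrt{8R^*}$, and shrink the set toward a point of $K$ by the factor $\eta/r$. The resulting set lies in $K$, is $\eta$-separated, and has pairwise Kullback–Leibler divergences at most $8\eta^2$. Fano's inequality gives
$$R^*\ge\frac{\eta^2}{4}\Big(1-\frac{8\eta^2+\log2}{\log N}\Big).$$
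Therefore $\log N\le128R^*+2\log2$. ∎

**Lemma 2.** *Let $K$ be compact, convex and $m$-regular. Put $\varepsilon=\sqrt m$ and $H=(K-K)/2$.*

*(a) There is a symmetric set $F\subset H$, with $0\in F$ and $|F|\le e^{8m}$, such that*
$$H\subset F+\tfrac14H+2\varepsilon B.$$

*(b) For every orthogonal projection $P$, the set $PH$ is $256m$-regular.*

Note that $H=K$ when $K$ is symmetric.

*Proof.* (a) Let $S\subset K$ be a set in which no difference of distinct points lies in $\frac14H+2\varepsilon B$. Let $S'\subset K$ be $16\varepsilon$-separated and of maximum size.

The points $(8\theta+\theta')/9$, with $\theta\in S$ and $\theta'\in S'$, lie in $K$. Because $(S'-S')/8\subset\frac14H$, distinct pairs give points more than $16\varepsilon/9$ apart. By (4),
$$|S|\,N(K,16\varepsilon)\le N(K,\varepsilon)\le e^{4m}N(K,16\varepsilon).$$
So $|S|\le e^{4m}$. An inclusion-maximal $S$ satisfies $K\subset S+\frac14H+2\varepsilon B$. Take $F=(S-S)/2$.

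(b) Write $\bar H=PH$. Projecting (a) gives $\bar H\subset PF+\frac14\bar H+2\varepsilon B$. Hence, for $r\ge8\varepsilon$,
$$N(\bar H,r)\le e^{8m}N(\bar H,4r-16\varepsilon)\le e^{8m}N(\bar H,2r).$$

Now let $r\ge16\varepsilon$, and let $S\subset\bar H$ be $r$-separated with diameter at most $4r$. Let $S'\subset\bar H$ be $8r$-separated and of maximum size. The midpoints of distinct pairs in $S\times S'$ lie in $\bar H$ and are more than $r/2$ apart. Therefore
$$|S|\,N(\bar H,8r)\le N(\bar H,r/2)\le e^{32m}N(\bar H,8r).\qquad∎$$

### A net whose short combinations have small width

**Lemma 3.** *Let $H$ be compact, convex, symmetric and $m$-regular, and put $\varepsilon=\sqrt m$. There is a symmetric set $D$ containing $0$ such that $H\subset D+3\varepsilon B$ and*
$$w\big((D+D+D+D)\cap\rho B\big)\le30\rho\varepsilon\qquad\text{for all }\rho\ge4\varepsilon.$$

*Proof.* With $F$ from Lemma 2(a), define
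$$D=\Big\{\sum_{i\ge0}4^{-i}f_i:\ f_i\in F\Big\}.$$
Then $D=F+\frac14D$ and $D\subset2H$. Iterating Lemma 2(a) gives $H\subset D+\frac83\varepsilon B$.

Let $D_k$ and $F_k$ denote the $k$-fold sumsets. Fix $r\ge\varepsilon$, and put $U_k=w(D_k\cap krB)$.

Every $z\in D_k\cap krB$ can be written as $z=a+z'/4$, where $a\in F_k$ and $z'$ belongs to
$$E_a=\{z'\in D_k:\ \|a+z'/4\|\le kr\}.$$
The set $E_a/(2k)$ lies in $H$ and has diameter at most $4r$. By regularity, $E_a$ contains a $2kr$-net of itself with at most $e^m$ points. Let $z_0'$ be a net point within $2kr$ of $z'$. Then
$$z=(a+z_0'/4)+\tfrac14(z'-z_0').$$

The first term lies in $krB$ and takes at most $e^{8km+m}\le e^{9km}$ values. The difference $z'-z_0'$ lies in $D_{2k}\cap2krB$. By (3),
$$U_k\le kr\sqrt{18km}+\tfrac14U_{2k}.$$

Since $4^{-i}U_{2^ik}\le2^{-i}kr\sqrt n\to0$, iteration gives
$$U_k\le\frac{\sqrt{18}}{1-2^{-1/2}}\,k^{3/2}r\varepsilon\le15k^{3/2}r\varepsilon.$$
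Take $k=4$ and $r=\rho/4$. ∎

### The local width of a polytope

Put
$$\Gamma(m,q)=m\,\ell(m,q)+\sqrt{m\log2q}.$$

**Lemma 4.** *Let $H=\operatorname{conv}\{\pm v_1,\dots,\pm v_q\}$ be $m$-regular, and suppose that $\|v_j\|\le m$ for all $j$. Then, for all $r>0$,*
$$w(H\cap rB)\le C\big(r\sqrt m+\Gamma(m,q)\big).$$

*Proof.* Let $\varepsilon=\sqrt m$, and take $D$ from Lemma 3. Fix a map $\pi:H\to D$ whose error $e(\theta)=\theta-\pi(\theta)$ has norm at most $3\varepsilon$. Let $H_t$ be the set of averages of $t$ vectors from $\{\pm v_j\}$, with repetitions allowed. Define
$$Z_t=\max_{\theta\in H_t}\langle g,e(\theta)\rangle,\qquad W(\rho)=\sup_{z\in D_4\cap\rho B}\langle g,z\rangle\ge0.$$

*Counting.* Let $t_0=\lceil m/\log2q\rceil$. Since $|H_{t_0}|\le(2q)^{t_0}$, bound (3) gives
$$EZ_{t_0}\le3\varepsilon\sqrt{2(m+\log2q)}.$$

*Doubling.* Every $\theta\in H_{2t}$ is the midpoint of two points $\theta_1,\theta_2\in H_t$. Then
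$$e(\theta)=\tfrac12\big(e(\theta_1)+e(\theta_2)+z\big),\qquad z=\pi(\theta_1)+\pi(\theta_2)-2\pi(\theta)\in D_4.$$
The first identity shows that $\|z\|\le12\varepsilon$. Hence $Z_{2t}\le Z_t+\frac12W(12\varepsilon)$, and Lemma 3 yields
$$EZ_{2t}\le EZ_t+180m.$$

Let $T=2^it_0$, where $i\ge0$ is the least integer with $T\ge m$. Since $m/t_0\le\min\{m,\log2q\}$, we have $i\le C\ell(m,q)$. It follows that $EZ_T\le C\,\Gamma(m,q)$.

*Sampling.* Let $\theta\in H\cap rB$. Write $\theta$ as the mean of a distribution on $\{\pm v_j\}$, and let $\theta_T$ be the average of $T$ independent draws from it. Denote expectation over the draws by $E'$.

We have $E'\|\theta_T-\theta\|^2\le m^2/T\le\varepsilon^2$. Thus $E'\|\pi(\theta_T)\|^2\le\rho^2$, where $\rho=r+4\varepsilon$. By Markov's inequality, $\|\pi(\theta_T)\|>2^{j-1}\rho$ has probability at most $4^{1-j}$. Since $D\subset D_4$,
$$\langle g,\theta\rangle=E'\langle g,e(\theta_T)\rangle+E'\langle g,\pi(\theta_T)\rangle\le Z_T+W(\rho)+\sum_{j\ge1}4^{1-j}W(2^j\rho).$$

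The right side does not depend on $\theta$. By Lemma 3, its expectation is at most $EZ_T+150\rho\varepsilon$. ∎

**Lemma 5.** *Let $\mathcal M$ be a stable set of $k$ columns of $X$, and let $P$ project onto the orthogonal complement of their span.*

*(a) Every column can be written as $x_j=X_{\mathcal M}\gamma_j+Px_j$ with $\|\gamma_j\|_\infty\le2$.*

*(b) If $K_X$ is $m$-regular and $k\ge3m$, then $\max_j\|Px_j\|\le6\sqrt{km}$.*

*Proof.* For $i\in\mathcal M$, let $V_i$ be the span of the other columns in $\mathcal M$, and put $\delta_i=\operatorname{dist}(x_i,V_i)$. Stability gives
$$\gamma_{ji}^2\delta_i^2+\|Px_j\|^2=\operatorname{dist}(x_j,V_i)^2\le4\delta_i^2.$$
This proves (a).

Put $d=\max_j\|Px_j\|$, and assume $d>0$. The same inequality gives $\delta_i\ge d/2$, so
$$\operatorname{tr}(X_{\mathcal M}^TX_{\mathcal M})^{-1}=\sum_i\delta_i^{-2}\le4k/d^2.$$
At least $k/2$ singular values of $X_{\mathcal M}$ are therefore at least $d/\sqrt8$.

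The unit ℓ₁ ball of $\mathbb R^k$ contains the Euclidean ball of radius $k^{-1/2}$. Hence $K_X$ contains a ball of radius $d/\sqrt{8k}$ in a subspace of dimension at least $k/2$.

If this radius were at least $2\sqrt m$, volume comparison would give a $\sqrt m$-separated subset of diameter at most $4\sqrt m$ with at least $2^{k/2}>e^m$ points. This contradicts regularity. So $d<\sqrt{32km}$. ∎

**Proposition 1.** *If $H=\operatorname{conv}\{\pm v_1,\dots,\pm v_q\}$ is $m$-regular, then for all $r>0$,*
$$w(H\cap rB)\le C\big(r\sqrt m+\Gamma(m,q)\big).$$

*Proof.* Let $k=\lceil3m\rceil\le4m$. If $\dim H\le k$, the width is at most $r\sqrt k$.

Otherwise choose a stable set of $k$ generators, and let $P$ be as in Lemma 5. The set $PH$ is $256m$-regular by Lemma 2. Its generators have norm at most $12m$ by Lemma 5. Now use
$$w(H\cap rB)\le r\sqrt k+w(PH\cap rB)$$
and apply Lemma 4 with $256m$ in place of $m$. ∎

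### From width to risk

**Lemma 6.** *Let $H$ be as in Proposition 1, and let $P$ be an orthogonal projection whose kernel has dimension at most $k$. Suppose that a random vector $\Delta$ satisfies*
$$P\Delta\in2H,\qquad\|\Delta\|^2\le4A+4\langle g,\Delta\rangle$$
*for a constant $A\ge0$. Then $E\|\Delta\|^2\le C\big(A+k+\Gamma(m,q)\big)$.*

*Proof.* Put $r^2=\Gamma(m,q)\ge m\log2$ and $Z=\sup_{h\in H\cap rB}\langle g,h\rangle$. Proposition 1 gives $EZ\le Cr^2$. Since $\operatorname{Var}Z\le r^2$, we also have $EZ^2\le Cr^4$.

The vector $P\Delta/(2+\|\Delta\|/r)$ lies in $H\cap rB$. Therefore
$$\langle g,\Delta\rangle\le2Z+Q\|\Delta\|,\qquad Q=Z/r+\|(I-P)g\|.$$
Using $4Q\|\Delta\|\le\frac12\|\Delta\|^2+8Q^2$, we obtain $\|\Delta\|^2\le8A+16Z+16Q^2$. Take expectations. ∎

### Proof of Theorem 2

If $\operatorname{diam}K\le2$, the loss is at most $\operatorname{diam}(K)^2\le CR^*$ by Lemma 1.

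Otherwise $m=128R^*+2\le CR^*$. The set $H=(K-K)/2$ is the symmetric convex hull of at most $q^2$ vectors, and it is $256m$-regular by Lemmas 1 and 2. The error $\Delta=\hat\theta-\theta$ lies in $2H$ and satisfies $\|\Delta\|^2\le2\langle g,\Delta\rangle$. Apply Lemma 6 with $P=I$ and $A=k=0$. ∎

### Proof of Theorem 1

If $\max_j\|x_j\|\le1$, the estimator is zero, and its risk is at most $CR^*$ by Lemma 1. Otherwise $K_X$ is $m$-regular with $m=128R^*+2\le CR^*$.

*The rule stops by stage $k_0=\lceil256m\rceil$.* Suppose it reaches this stage. If $\operatorname{rank}X\le k_0$, then $\mathcal O$ is empty and the rule stops.

Otherwise Lemma 5 shows that $PK_X$ has diameter at most $12\sqrt{k_0m}\le k_0$. By Lemma 2, $PK_X$ is $k_0$-regular. Since $k_0\ge256$, inequality (4) gives
$$|\mathcal O|\le N(PK_X,\sqrt{k_0})\le\exp\big(k_0\lceil\log_2\sqrt{k_0}\rceil\big)\le k_0^{k_0}.$$

From now on, let $k\le k_0$ be the stopping stage, with corresponding $\mathcal M$, $\mathcal O$ and $P$.

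*Discarding variables costs $O(k)$.* By maximality of $\mathcal O$, each column $x_j$ has a representative $x_{j'}$, either zero or an optional column, with $\|P(x_j-x_{j'})\|\le\sqrt k$. By Lemma 5(a),
$$x_j=x_{j'}+X_{\mathcal M}(\gamma_j-\gamma_{j'})+P(x_j-x_{j'}),$$
where $\gamma_{j'}=0$ if the representative is zero.

Multiply by the true coefficients $\beta_j$ and sum. This produces a vector $\beta^*$, feasible for (1), with
$$\|X\beta^*-\theta\|^2\le k,\qquad\|\beta^*_{\mathcal M}\|_\infty\le4.$$
Since $\lambda_2\le1$, the quantity $A=\|X\beta^*-\theta\|^2+\lambda_2\|\beta^*_{\mathcal M}\|^2$ is at most $17k$.

*Estimation error.* Put $\Delta=X(\hat\beta-\beta^*)$. Optimality of $\hat\beta$ gives
$$\|X\hat\beta-\theta\|^2\le A+2\langle g,\Delta\rangle,$$
and hence $\|\Delta\|^2\le4A+4\langle g,\Delta\rangle$.

Let $H=\operatorname{conv}\{\pm Px_j:j\in\mathcal O\}$, with $H=\{0\}$ if $\mathcal O$ is empty, and let $q=\max(1,|\mathcal O|)$. Then $P\Delta\in2H$. The set $H\subset PK_X$ is $256m$-regular. Lemma 6 now gives
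$$E\|X\hat\beta-\theta\|^2\le C\Big(m\,\ell(m,p)+\sqrt{m\log2q}\Big).$$

If $m\ge\log2p$, the square root is at most $m$. If $m<\log2p$, then $\ell(m,p)=\log(2+m)$, and $q\le k_0^{k_0}$ gives $\log2q\le Cm\,\ell(m,p)$. In both cases the risk is at most $Cm\,\ell(m,p)\le CR^*\ell(R^*,p)$. ∎

## References

1. Zhai J, Hsu CH, Daye ZJ. Ridle for sparse regression with mandatory covariates with application to the genetic assessment of histologic grades of breast cancer. *BMC Med Res Methodol.* 2017;17:12.
2. Tibshirani R. Regression shrinkage and selection via the lasso. *J R Stat Soc B.* 1996;58:267–88.
3. Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over ℓq-balls. *IEEE Trans Inf Theory.* 2011;57:6976–94.
4. van de Geer S, Lederer J. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections.* 2013;9:303–16.
5. Dalalyan AS, Hebiri M, Lederer J. On the prediction performance of the Lasso. *Bernoulli.* 2017;23:552–81.
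6. Chatterjee S. A new perspective on least squares under convex constraint. *Ann Stat.* 2014;42:2340–81.
7. Neykov M. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans Inf Theory.* 2023;69:1244–60.
8. Zhang L. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann Stat.* 2013;41:2149–75.
9. Zhang L. Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.
10. Neykov M. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.
11. Çivril A, Magdon-Ismail M. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theor Comput Sci.* 2009;410:4801–11.
12. Gu M, Eisenstat SC. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J Sci Comput.* 1996;17:848–69.
13. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities.* Oxford University Press; 2013.
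14. Johnstone IM. *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Chapter 8. See also Donoho DL, Johnstone IM. *Biometrika.* 1994;81:425–55.
15. Milman VD, Szarek SJ. A geometric lemma and duality of entropy numbers. In: *Geometric Aspects of Functional Analysis.* Lecture Notes in Mathematics 1745. Springer; 2000.
16. Artstein S, Milman V, Szarek SJ. Duality of metric entropy. *Ann Math.* 2004;159:1313–28.
17. Hyers DH, Ulam SM. Approximately convex functions. *Proc Am Math Soc.* 1952;3:821–8.
18. Pisier G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.* 1980–81; exposé 5.
19. Lifshits MA. Bounds for entropy numbers for some critical operators. *Trans Am Math Soc.* 2012;364:1797–813.
20. Zhang Y, Wainwright MJ, Jordan MI. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron J Stat.* 2017;11:752–99.
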